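# REFERENCE-BASED COMPRESSED SENSING WITH DELAY: A HARMONIC LAW FOR DETERMINISTIC SEQUENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the reconstruction of $T$ frames of length $n$, each differing from its predecessor in at most $k$ entries, when the initial frame is known. The decoder may inspect the measurements of $D$ frames before it outputs the first of them. We give a polynomial-time reweighting scheme, and a sample complexity bound for it, for deterministic sequences and independent Gaussian matrices. If the entries take $R+1$ equally spaced values and none reverses direction within $D$ steps, then
$$(2+\epsilon)(1+2\log R)\,\frac{k\log(n/k)}{1+\frac12+\dots+\frac1D}+O_\epsilon(k\log 2R)$$
measurements per frame give exact reconstruction with high probability. This holds for $D\le (n/k)^{1/8}$, $k\ge C_{R,\epsilon}\log(nT)$, and Gaussian noise of variance at most $1/(C_{R,\epsilon}\log(nT))$. A delay polynomial in $n/k$ thus removes the dependence on $n$, with no support oracle. For binary sequences and noise near this level, a converse over all nonadaptive normalized matrices and all decoders matches the leading constant when $D\to\infty$, $D=n^{o(1)}$, $k\le n^{0.99}$ and $T=n$.

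***Index Terms***— Compressed sensing, weighted $\ell_1$ minimization, prior information, decoding delay, sample complexity.

## 1. INTRODUCTION

A reference signal $\overline x$ close to an unknown signal can reduce the number of measurements needed to reconstruct it. Mota, Weizman, Deligiannis, Eldar and Rodrigues [1] exploit a reference by solving
$$\underset{x}{\text{minimize}}\ \ \|d\circ x\|_1+\|w\circ(x-\overline x)\|_1\quad\text{subject to}\ \ Ax=y,\tag{1}$$
with weights $d,w$ chosen to reduce a sample complexity bound. They show that the number of Gaussian measurements can then be independent of the dimension $n$. Their guarantee, however, assumes that the relevant supports have already been estimated correctly.

We ask when such weights can actually be computed. In compressive video, one of the applications in [1], they can be computed from the measurements of later frames, even before those frames have been reconstructed.

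Let $x_0,x_1,\ldots\in[0,1]^n$ be a fixed sequence, with $x_0$ known and $\|x_t-x_{t-1}\|_0\le k$. The frames need not be sparse. We observe
$$y_t=A_tx_t+e_t,\qquad A_t\in\mathbb R^{m\times n},\qquad e_t\sim\mathcal N(0,\nu^2\,\mathrm{Id}),\tag{2}$$
with noise independent across frames and independent of the matrices. A decoder has *window* $D$ if its estimate $\widehat x_t$ uses only $x_0$ and the data up to time $t+D-1$. Window $1$ means causal decoding. Logarithms are natural, and we write
$$L=\log(n/k),\qquad H_D=\textstyle\sum_{j=1}^D 1/j .$$

### 1.1. Overview and contributions

We proceed in two steps.

1) We bound the number of measurements per frame. For Gaussian matrices and changes that last through the window, the term $2kL$ of basis pursuit is divided by $H_D$, at the cost of a factor at most $1+2\log R$ for dynamic range $R$. This needs $D\le(n/k)^{1/8}$, $k$ not too small, and either no noise or quantized frames with moderate noise (Theorem 1). For binary sequences, in the asymptotic regime of Corollary 4, no nonadaptive normalized matrices and no decoder have a better leading term.

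2) We give the scheme that attains the upper bound. It reads the window backwards, repeatedly updates a vector of weights, and finally solves (1), or its noisy version, with $d=0$.

No probability model is imposed on the positions, signs or magnitudes of the changes.

### 1.2. Related Work

Recursive schemes based on $\ell_1$-$\ell_1$ minimization [2, 3] or modified-CS (see the review [4]) are causal. Their guarantees carry a logarithmic factor or a term proportional to the sparsity of a whole frame. Joint reconstruction of sequences with sparse increments is analyzed in [5], also with a logarithmic factor. The benefit of smoothing was demonstrated numerically in [6].

For a single signal and an i.i.d. Gaussian matrix, exhaustive search beats $2kL$ at high signal-to-noise ratio [7]. There is evidence that efficient, noise-tolerant algorithms cannot remove the logarithm [8]. Lattice reduction removes it for quantized signals, but needs extremely small noise [9]. Designed matrices trade measurements for signal-to-noise ratio [10], and our converse uses channel capacity as [10] does.

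The closest idea is spatial coupling [11, 12], in which a designed band structure lets decoding advance from a seed. Successive decoding of superposition codes [13] is also related. The guarantees in [12] assume a known empirical distribution and $m$ proportional to $n$. Here the matrices are plain i.i.d. Gaussian, the reference is the seed, and the persistence of changes supplies the coupling.

We use Page's cumulative sum statistic [14], exponential weights over switching sequences [15], and Gaussian widths [16, 17]. Choosing weights through a sample complexity bound follows [1]; see also [18].

## 2. REWEIGHTING WITH DELAY

### 2.1. Step 1: Bounds on the number of measurements

For $0\le t<T$ and $1\le j\le D$, let $v^{t,j}=x_{t+j}-x_t$. The changes that *last* at level $\theta>0$ form the set
$$I^{t,j}(\theta)=\Big\{i:\ \min_{j\le l\le D}v_i^{t,l}\ge\theta\ \text{ or }\ \max_{j\le l\le D}v_i^{t,l}\le-\theta\Big\}.$$
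This set is empty for $\theta>1$, including $\theta=\infty$. Fix a resolution $R\ge1$, and define
$$\psi(s)=\max_{t,j}\ \frac1j\sum_{i\notin I^{t,j}(s^{-1/2})}(v_i^{t,j})^2,\qquad h=\max_t\big|\operatorname{supp}(v^{t,1})\setminus I^{t,1}(1/R)\big|.\tag{3}$$
Thus $\psi(s)$ is the energy per frame of the changes that do not last at level $s^{-1/2}$. It is nonincreasing and at most $k$. The parameter $h$ counts changes that are very small or soon undone.

We take $k$ large enough that
$$s\,\psi(s)\le k\qquad\text{for }0\le s\le R^2.\tag{4}$$
Any sequence with at most $k_0$ changes per frame satisfies (4) with $k=\lceil R^2k_0\rceil$. For the sequences in Corollary 2, $k=k_0$ suffices. Finally, let $\zeta$ be any number with
$$\max\Big\{k,\int_0^{R^2}\psi(s)\,ds\Big\}\le\zeta\le k(1+2\log R).$$
By (4), the right endpoint is always admissible.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $0<\epsilon\le1/2$ and $B=C_0(R/\epsilon)^4$. Consider a sequence as above that satisfies (4), with $D\le(n/k)^{1/8}$ and $k\ge B\log(nT)$. Let all entries of all $A_t$ be i.i.d. $\mathcal N(0,1/m)$. Assume that either*

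*(a) $\nu=0$, or*

*(b) all frame entries are multiples of $1/R$, and $\nu^2\le 1/(B\log(nT))$.*

*If*
$$m\ \ge\ (2+\epsilon)\Big(h+\frac{\zeta}{H_D}\Big)\log\frac nk\ +\ \frac{C_0}{\epsilon^3}\,\frac{k^2}{\zeta}\log^2\frac R\epsilon,\tag{5}$$
*then Algorithm 1, applied to successive frames with window $D$, reconstructs $x_1,\dots,x_T$ exactly with probability at least $1-1/n$.*

The algorithm is randomized, and is not given $\psi$, $\zeta$ or $h$. For each frame it uses polynomially many arithmetic operations and one convex program, which is linear when $\nu=0$.

Call a sequence *$D$-monotone* if each entry is monotone along every $D+1$ consecutive frames.

**Corollary 2.** *Let the sequence be $D$-monotone, with entries in $\{0,1/R,\dots,1\}$ and at most $k$ changes per frame. Then (4) holds and $h=0$. Under the remaining assumptions of Theorem 1,*
$$m\ge(2+\epsilon)(1+2\log R)\,\frac{kL}{H_D}+C_\epsilon\, k\log 2R\tag{6}$$
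*suffices, where $C_\epsilon$ depends only on $\epsilon$. For $D=\lfloor(n/k)^\tau\rfloor$ with $0<\tau\le1/8$, the bound is $O_\epsilon(\tau^{-1}k\log 2R)$.*

*Suppose in addition that no entry changes twice in $D$ consecutive steps, and that all increments have the same list of magnitudes. Then (5) applies with $\zeta=k$.*

*Proof.* Monotonicity gives $I^{t,j}(\theta)=\{i:|v_i^{t,j}|\ge\theta\}$. Since $v^{t,j}$ is $kj$-sparse, $\psi(s)\le k\min\{1,1/s\}$ and $h=0$. Take $\zeta=k(1+2\log R)$, and use $H_D\ge\log(D+1)$. In the last case, if the nonzero magnitudes are $a_1,a_2,\dots$, then $\psi(s)=\sum_i a_i^2\,1\{sa_i^2<1\}$, whose integral is at most $k$. $\square$

Both delay and persistence are needed. Let $\mathcal X(k,D)$ be the set of binary $D$-monotone sequences with $x_0=0$ and at most $k$ changes per frame. Call the matrices *admissible* if they are chosen independently of the sequence and the noise, and every column has expected squared norm at most $1$.

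**Theorem 3.** *Let $\nu>0$, $T\ge D$ and $Q=\lfloor n/(kD)\rfloor\ge2$. Suppose that admissible matrices and a decoder reconstruct $x_1,\dots,x_T$ with probability at least $1-P_e$, for each sequence in $\mathcal X(k,D)$. Put $F=(1-P_e)k\log Q-\log2$. If the decoder has window $D'\le D$, then*
$$\frac m2\log\Big(1+\frac{kD'}{m\nu^2}\Big)\ \ge\ \frac{T}{T+D'}\,F.\tag{7}$$
*Whatever its window, $m\log\big(1+kD/(m\nu^2)\big)\ge F$.*

**Corollary 4.** *Let $n\to\infty$, with $T=n$, $k/\log n\to\infty$, $k\le n^{0.99}$, $D\to\infty$ and $D=n^{o(1)}$. Let $\nu^2=1/(\log n\log D)$. Let $m^\star$ be the least $m$ for which admissible matrices and a decoder with window $D$ achieve $P_e\le1/n$ on $\mathcal X(k,D)$. Then*
$$m^\star=(2+o(1))\,\frac{k\log(n/k)}{\log D},$$
*and Gaussian matrices with Algorithm 1 attain this rate.*

*Proof.* The upper bound is (6) with $R=1$ and arbitrary fixed $\epsilon$. For the lower bound, take $D'=D$ in (7). Its left side increases with $m$. At $m=(2-\epsilon)kL/\log D$ we have $kD/(m\nu^2)=D^{1+o(1)}$, so the left side is $(1-\epsilon/2+o(1))kL$. The right side is $(1-o(1))kL$. $\square$

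**Comparison with other decoders.** Table 1 shows the effect of the window on a single class of sequences.

**Table 1.** Measurements per frame on $\mathcal X(k,D)$, for $D=\lfloor(n/k)^{1/8}\rfloor$, $\log^2n\le k\le n^{0.99}$, $T=n$, and $\nu^2=c/\log n$ with $c$ a small constant.

| Decoder | Window | Measurements | Ref. |
|---|---|---|---|
| Any, with any admissible matrices | $1$ | $\Omega(k\log n)$ | Thm. 3 |
| Algorithm 1 | $D'\le D$ | $O(kL/H_{D'})$ | Cor. 2 |
| Algorithm 1 | $D$ | $O(k)$ | Cor. 2 |
| Any, with any admissible matrices | unlimited | $\Omega(k)$ | Thm. 3 |

### 2.2. Step 2: Reweighting scheme

We describe the reconstruction of $x_{t+1}$ from the reference $\overline x=x_t$, and drop the index $t$. Subtract $A_{t+j}\overline x$ from $y_{t+j}$ and multiply by $\sqrt m$. "Frame $j$" then consists of standard Gaussian rows measuring $v^j$, with noise variance $\sigma^2=m\nu^2$.

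**Parameters.** Let $\gamma=c_0\epsilon$, for a small absolute constant $c_0$. Set
$$\delta=\frac1{\lceil R^2/\gamma^2\rceil},\qquad b=\lfloor\delta k\rfloor,\qquad K=\frac{\gamma m}k,\qquad\Lambda=\frac{2L}{1-6\gamma}.$$
We assume that $b$ divides $m$. This amounts to discarding fewer than $k$ rows per frame, which the last term of (5) absorbs. The rows are split into *batches* of size $b$, ordered from frame $D$ down to frame $1$.

The algorithm works in stages. Stage $p$ collects a prescribed precision $\Delta_p$, defined by $S_0=0$ and
$$s_p=\min\{S_p/\Lambda,R^2\},\quad\theta_p=\max\{1,s_p\}^{-1/2},\quad\Delta_p=K/\theta_p^2,\quad S_{p+1}=S_p+\Delta_p.\tag{8}$$

**Weights.** Stage $p$ produces a vector $Y^p$. The *costs* available before that stage are $c_i^p=\min\{L,U_i^+,U_i^-\}$, where
$$U_i^\pm=\max_{0\le q\le p}\Big[L\,1\{q=0\}+(\tfrac12+\gamma)\theta_p^2(S_p-S_q)\mp\theta_p\big(Y_i^q+\dots+Y_i^{p-1}\big)\Big].\tag{9}$$
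They lie in $[0,L]$. The corresponding weights are $w_i=\sqrt{2c_i}$.

**Predictor.** A stage that starts in frame $j$ uses a distribution $\pi(c,j)$ on paths $a(j),a(j-1),\dots,a(1)\in\mathbb R^n$, with independent entries. Entry $i$ is identically zero with probability $1-e^{-c_i}/2$. Otherwise it starts uniformly in $\delta\mathbb Z\cap[-1,1]$. It is then redrawn uniformly, with probability $\delta$, at each *checkpoint* $j-\lceil\delta j\rceil,\ j-2\lceil\delta j\rceil,\dots$, and is constant in between.

---

**Algorithm 1** Reweighting with delay (one frame)

1. Set $c=L1_n$. If $m\ge3kL$, go to step 3.
2. For $p=0,1,\dots$:
   - Set $c=c^p$, and let $j_p$ be the frame of the next unused batch.
   - If $s_p=R^2$ and $j_p=1$, go to step 3.
   - Set $\mu=\pi(c,j_p)$, $Y^p=0$ and $\Delta=\Delta_p$.
   - While $\Delta>0$, take the next batch $(G,y)$, say from frame $l$. Draw $g\sim\mathcal N(0,\mathrm{Id})$ and compute
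$$\widehat v=\mathbb E_\mu\, a(l),\qquad r=y-G\widehat v,\qquad\widehat V=\|r\|^2/b,\qquad\beta=G^\top r/b,$$
$$\eta=\min\{\gamma,\ b/\widehat V,\ \Delta\},\qquad\Delta\leftarrow\Delta-\eta,$$
$$Y^p\leftarrow Y^p+\eta(\widehat v+\beta)+\big(\eta-\eta^2\widehat V/b\big)^{1/2}g,$$
$$\mu(a)\leftarrow Z^{-1}\mu(a)\exp\Big(\eta\langle\beta,a(l)-\widehat v\rangle-\tfrac\eta2\|a(l)-\widehat v\|^2\Big),$$
   where $Z$ normalizes $\mu$. If the rows run out, declare failure.
3. Reserve $\lfloor\gamma m\rfloor$ unused rows of frame $1$. With the other $m'$ unused rows $(G,y)$, solve
$$\widehat v\in\arg\min_u\ \sum_i\sqrt{2c_i}\,|u_i|\quad\text{subject to}\quad\|Gu-y\|\le2\sigma\sqrt{m'}.\tag{10}$$
4. If $\nu>0$, use the reserved rows $(G,y)$ to add $G^\top(y-G\widehat v)/\lfloor\gamma m\rfloor$ to $\widehat v$, and round to multiples of $1/R$.
5. Output $\overline x+\widehat v$.

---

The distribution $\mu$ remains a product of $n$ hidden Markov chains with $O(1/\delta)$ states each. Its mean is therefore computable in polynomial time.

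**Intuition.** A lasting change made in frame $1$ is present in every frame of the window. In frame $j$ it competes with up to $kj$ changes, so a row of frame $j$ is worth $1/j$ of a row of frame $1$. The window is worth $mH_D$ rows.

In (9), the term $q=0$ tests whether entry $i$ changes at all. The other terms test whether the change is still present as we move back towards frame $1$. The predictor subtracts changes that have already been detected, so that smaller ones become visible.

## 3. PROOFS

Below, $C$ and $c'$ denote positive absolute constants that do not depend on $c_0$ or $C_0$. We first choose $c_0$ small, and then $C_0$ large. Put $\lambda=\log(R/\gamma)$. Since $\zeta\le3k\lambda$, the last term $m_0$ of (5) exceeds any required constant multiple of both
$$\gamma^{-3}k^2\lambda^2/\zeta\qquad\text{and}\qquad\gamma^{-3}k\lambda.\tag{11}$$

For Theorem 1, it suffices to show that a run with the true reference fails with probability at most $1/(nT)$. Indeed, if all $T$ such runs succeed, the recursive decoder coincides with them.

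### 3.1. The final convex program

For costs $c\ge0$ and a set $I$, define the sample complexity bound
$$\Gamma(I,c)=\sum_{i\in I}(1+2c_i)+\sum_{i=1}^ne^{-c_i}.$$

**Lemma 5.** *Suppose that step 3 is reached with $m'\ge k/\gamma^2$ and $\Gamma(\operatorname{supp}v^1,c)\le(1-10\gamma)m'$. Conditionally on the past, the output is wrong with probability at most $1/(2nT)$.*

*Proof.* The unused rows are independent of the past. Gordon's theorem [16, 17] states the following. For a subset $\Omega$ of the unit sphere and a standard Gaussian $m'\times n$ matrix $G$,
$$\inf_{u\in\Omega}\|Gu\|\ge\sqrt{m'-1}-\mathbb E\sup_{u\in\Omega}\langle g,u\rangle-z$$
with probability at least $1-e^{-z^2/2}$, where $g\sim\mathcal N(0,\mathrm{Id})$.

Let $f$ be the objective of (10), and let $\Omega$ be its set of unit descent directions at $v^1$. For $u\in\Omega$ we have $\langle g,u\rangle\le\operatorname{dist}(g,\partial f(v^1))$. Since $\mathbb E(|g_i|-w_i)_+^2\le e^{-w_i^2/2}$, the expected square of this distance is at most $\Gamma(\operatorname{supp}v^1,c)$.

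Taking $z=\gamma\sqrt{m'}$ gives $\inf_\Omega\|Gu\|\ge\gamma\sqrt{m'}$. Also, $v^1$ is feasible except with probability $e^{-m'/2}$. Hence $\|\widehat v-v^1\|\le4\sigma/\gamma$ except with probability $2e^{-k/2}$. This settles the case $\nu=0$.

If $\nu>0$, consider an entry of the error in step 4 before rounding. It is an average of $\lfloor\gamma m\rfloor$ independent centered products of Gaussians, each of subexponential norm at most $C\sigma/\gamma$. By Bernstein's inequality, with probability at least $1-1/(4nT)$ all entries have magnitude at most
$$C\gamma^{-3/2}\nu\sqrt{\log(nT)}<1/(2R).$$
Rounding is then exact. $\square$

If $m\ge3kL$, then $\Gamma(\operatorname{supp}v^1,L1_n)\le2kL+2k$, and Lemma 5 proves Theorem 1. From now on, assume $m<3kL$. Then
$$32\le K\le2\gamma\Lambda,\qquad\sigma^2\le\delta k,\qquad1\le\theta_p^2/\theta_{p+1}^2\le1+K/\Lambda.\tag{12}$$
There are at most $3n^2$ batches, and hence at most $3n^2$ stages.

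### 3.2. One batch

Consider a batch from frame $l$, and condition on the past. Write
$$\varphi=v^l-\widehat v,\qquad V=\|\varphi\|^2+\sigma^2,\qquad\rho=\widehat V/V.$$
Then $b\rho\sim\chi_b^2$. Append the standardized noise to $G$ as an extra column, and decompose each row along $(\varphi,\sigma)$. This shows that, given $r$,
$$\beta=\rho\varphi+\xi,\qquad\xi\sim\mathcal N\Big(0,\ \frac{\widehat V}b\Big(\mathrm{Id}-\frac{\varphi\varphi^\top}V\Big)\Big).\tag{13}$$
If $V=0$, set $\rho=1$ and $\xi=0$. In all cases, $\eta$ is determined by the past and $r$, and $\operatorname{Cov}(\xi)\preceq\mathrm{Id}/\eta$.

Introduce an independent standard Gaussian scalar $g_0$, and put $\alpha=\rho-1-\sqrt{\rho/b}\,g_0$. The increment of $Y^p$ equals
$$\eta v^l+\eta\alpha\varphi+\Big[\eta\xi+\eta\sqrt{\rho/b}\,g_0\varphi+\big(\eta-\eta^2\widehat V/b\big)^{1/2}g\Big].\tag{14}$$
Given the past and $r$, the bracket is exactly $\mathcal N(0,\eta\,\mathrm{Id})$.

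Let $W^p$ be the sum of the brackets in stage $p$. If the algorithm stops, complete all remaining stages with independent Gaussians of the missing variance. The conditional variances in stage $p$ add up to the deterministic number $\Delta_p$. Apply optional stopping to the bounded martingale $\exp(\mathrm i\langle u,W\rangle+\|u\|^2\sum\eta/2)$, where $W$ is the running sum. It follows that
$$W^0,W^1,\dots\ \text{are independent, and}\ \ W^p\sim\mathcal N(0,\Delta_p\,\mathrm{Id}).\tag{15}$$

Next we bound the normalizer $Z$. Under $\mu$, the entries of $a(l)$ are independent, lie in $[-1,1]$, and have mean $\widehat v$. If $\rho\le2$, then (13) and Hoeffding's lemma give
$$\mathbb E[Z\mid r]\le\mathbb E_\mu\, e^{\eta\rho\langle\varphi,\,a(l)-\widehat v\rangle}\le e^{\eta^2\rho^2\|\varphi\|^2/2}\le e^{\gamma b}.$$
The last step uses $\eta\le\gamma$ and $\eta\rho\|\varphi\|^2\le\eta\widehat V\le b$.

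Let $o$ be a vector determined by the past; it is specified in the proof of Lemma 7. Chi-square and Gaussian tail bounds, together with Markov's inequality, show that
$$|\rho-1|\le\gamma,\quad|\alpha|\le\frac\gamma{2R},\quad\log Z\le2\gamma b,\quad\eta|\langle\xi,\varphi+o\rangle|\le\gamma\sqrt{b\eta}\,\|\varphi+o\|,\tag{16}$$
except with probability $C\exp(-c'\gamma^2b/R^2)$. Since $b\ge\gamma^2k/(4R^2)$ and $k\ge B\log(nT)$, the bounds (16) hold for all batches, except with probability $1/(4nT)$.

On this event, (14) and $\|\varphi\|_\infty\le2$ give, for every completed stage,
$$\Big\|Y^p-W^p-\sum_{\text{batches of stage }p}\eta\,v^l\Big\|_\infty\le\frac{\gamma\Delta_p}R.\tag{17}$$

### 3.3. Sample complexity of the weights

**Lemma 6.** *Outside a further event of probability $1/(4nT)$, the following holds for every $p$. If stages $0,\dots,p-1$ are completed, satisfy (17), and have $j_{q+1}\ge j_q/3$, then*
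$$\Gamma\big(I^{j_p}(s_p^{-1/2}),\,c^p\big)\le Ckj_p/\gamma.\tag{18}$$

*Proof.* Fix $p$ and a value $j$ of $j_p$. We bound the left side by functions of the Gaussians (15) alone. We estimate these functions without conditioning on $j_p$, and then take a union bound over $(p,j)$.

Write $\theta=\theta_p$ and $I=I^j(s_p^{-1/2})$, and put
$$\Sigma_q=\theta^2(S_p-S_q),\qquad M_{q,i}=\theta\,(W_i^q+\dots+W_i^{p-1})\sim\mathcal N(0,\Sigma_q).$$
Recall that $\theta\ge1/R$.

*Entries in $I$.* If $I\ne\emptyset$, then $s_p\ge1$. Hence $\theta=s_p^{-1/2}$ and $\Sigma_0\ge\Lambda$, so that $L\le(\frac12-3\gamma)\Sigma_0$.

Suppose $v_i^l\ge\theta$ for all $l\ge j$; the other sign is symmetric. All earlier stages used frames $l\ge j$. By (17), the $q$th term of $U_i^+$ is at most
$$L\,1\{q=0\}-(\tfrac12-2\gamma)\Sigma_q-M_{q,i}\ \le\ -\gamma\Sigma_q-M_{q,i}.$$
Thus $c_i^p\le\overline c_i:=\max_q(-\gamma\Sigma_q-M_{q,i})$.

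As $q$ decreases from $p$, the process $\exp(-2\gamma M_{q,i}-2\gamma^2\Sigma_q)$ is a martingale of mean $1$. The maximal inequality gives $\mathbb P(\overline c_i>z)\le e^{-2\gamma z}$, and so $\mathbb E e^{\gamma\overline c_i}\le2$. These variables are independent, and $|I|\le kj$. Therefore $\sum_{i\in I}\overline c_i\le2kj/\gamma$, except with probability $e^{-k}$.

*The sum of $e^{-c_i^p}$.* If entry $i$ vanishes in all frames used by stages $q,\dots,p-1$, then (9) and (17) give
$$e^{-c_i^p}\le e^{-L}+\sum_\pm\min\Big\{1,\ e^{-L1\{q=0\}\pm M_{q,i}-\Sigma_q/2}\Big\}.\tag{19}$$
Each minimum has mean at most $e^{-L}$ if $q=0$. For any $q$, its mean is at most $e^{-\Sigma_q/8}$, because $\min\{1,z\}\le\sqrt z$.

Let $l_i$ be the first frame with $v_i^{l_i}\ne0$, and let $l_i=\infty$ if there is none. There are three cases.

- If $l_i\le3j$, use $e^{-c_i^p}\le1$. There are at most $3kj$ such entries.
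- If $l_i=\infty$, use (19) with $q=0$.
- If $3^uj<l_i\le3^{u+1}j$ for an integer $u\ge1$, use (19) with $q=\max\{p-u,0\}$. This is valid because $j_q\le3^uj$. There are at most $3^{u+1}kj$ such entries for each $u$, and at most $kD$ in total.

In the third case, if $q>0$, then (8) and (12) give
$$\Sigma_q\ge K\sum_{z=1}^u(1+K/\Lambda)^{-z}=\Lambda\big(1-(1+K/\Lambda)^{-u}\big)\ge\tfrac12\min\{uK,\Lambda\}.$$
Since $K\ge32$ and $D\le e^{L/8}\le e^{\Lambda/16}$, the bounds have total mean at most
$$3kj+3ne^{-L}+2kj\sum_{u\ge1}3^{u+1}e^{-uK/16}+2kDe^{-\Lambda/16}\le Ckj.$$
They are independent and lie in $[0,3]$. By Chernoff's inequality, their sum is at most $Ckj$, with a larger $C$, except with probability $e^{-k}$.

A union bound over the $O(n^3)$ pairs $(p,j)$ completes the proof. $\square$

### 3.4. Length of a stage

**Lemma 7.** *Suppose that stage $p$ starts in frame $j$, that (18) holds, and that its batches satisfy (16). Whether or not the stage is completed, it uses at most $jX_p$ rows, where*
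$$X_p:=(1+C\gamma)\,\Delta_p\Big(\psi(s_p)+\frac{6\gamma k}{R^2}\Big)+\frac{Ck\lambda}\gamma\ \le\ 3\gamma m.\tag{20}$$

*Proof.* Let $I=I^j(s_p^{-1/2})$. Define a path $a^\star$ that vanishes outside $I$. On $I$, it equals $v^l$ rounded to $\delta\mathbb Z$ at $l=j$ and at each checkpoint $l$, and it is constant in between. For a batch from frame $l$, put $o=a^\star(l)-v^l$.

*Approximation error.* For $l\le j$ we have $I^l(s_p^{-1/2})\subseteq I$. Thus the entries outside $I$ contribute at most $l\psi(s_p)$ to $\|o\|^2$. Inside $I$, at most $kj$ entries are rounded, and at most $\delta kj$ have changed since the path was last updated. Hence
$$\|o\|^2\le j\big(\psi(s_p)+4\delta k\big).\tag{21}$$

*Prior probability.* There are at most $1/\delta$ checkpoints, and the entries of $a^\star$ change at most $kj$ times in total. By the definition of $\pi=\pi(c^p,j)$ and by (18),
$$\Phi:=-\log\pi(a^\star)\le\sum_{i\in I}c_i^p+\sum_{i\notin I}e^{-c_i^p}+Ckj\lambda\le Ckj\lambda/\gamma.\tag{22}$$

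*Progress.* Since $a^\star(l)-\widehat v=\varphi+o$, equation (13) shows that a batch increases $\log\mu(a^\star)$ by
$$\frac\eta2\big(\|\varphi\|^2-\|o\|^2\big)+\eta(\rho-1)\langle\varphi,\varphi+o\rangle+\eta\langle\xi,\varphi+o\rangle-\log Z.$$
By (16) and $\eta V\le2b$, this is at least
$$\frac\eta2\big(\widehat V-\sigma^2-\|o\|^2\big)-C\gamma\big(b+\eta\|o\|^2\big).$$
The total increase is at most $\Phi$, because $\mu(a^\star)\le1$.

In every batch but the last, $\eta$ equals $b/\widehat V$ or $\gamma$. In both cases, $\eta\widehat V\ge b-\eta b/\gamma$. Let $N_{\rm rows}$ be the number of rows used. Summing over the batches, and using $\sum\eta\le\Delta_p$, gives
$$(1-C\gamma)N_{\rm rows}\le b+2\Phi+(1+C\gamma)\Delta_p\big(\max\|o\|^2+\sigma^2+b/\gamma\big).$$
Now insert (21), (22), $\sigma^2\le\delta k$, $b\le\delta k$ and $\delta\le\gamma^2/R^2$. This yields $N_{\rm rows}\le jX_p$.

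Finally, (4) and $\psi\le k$ give $\Delta_p\psi(s_p)\le Kk=\gamma m$. Also $\Delta_p\le KR^2$, and $Ck\lambda/\gamma\le\gamma m$ by (11). Hence $X_p\le3\gamma m$. $\square$

### 3.5. Proof of Theorem 1

We work on the event that (16) holds for all batches and that the conclusion of Lemma 6 holds. If a stage $p$ exhausts the rows, set $j_{p+1}=1$. We will see that this cannot happen.

*Induction.* Suppose that (18) holds at a stage $p$ that starts in frame $j$. More than $m(j-1)$ rows are available, and by Lemma 7 at most $3\gamma mj$ are used. Therefore
$$j_{p+1}\ge\max\{1,\ j-1-3\gamma j\}\ge j/3.$$
Lemma 6 then gives (18) for the next index, if it is reached. So Lemmas 6 and 7 apply throughout the run.

*Reaching full resolution.* Let $N$ be the first index with $s_N=R^2$. From (8), $N\le C\lambda\Lambda/K$ and $S_N\le2\Lambda R^2$. Since $\psi$ is nonincreasing, (12) gives
$$\sum_{p<N}\Delta_p\psi(s_p)\le Kk+(\Lambda+K)\sum_{p=1}^{N-1}(s_p-s_{p-1})\psi(s_p)\le(1+4\gamma)\Lambda\zeta.$$
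By (11), the last terms of the $X_p$ add up to at most $C\Lambda k^2\lambda^2/(\gamma^2m)\le\gamma\Lambda\zeta$. Hence
$$\sum_{p<N}X_p\le(2+C\gamma)\zeta L.\tag{23}$$

*The harmonic sum.* Give each row of frame $j$ the value $1/j$. The whole window has value $mH_D$. Stage $p$ consumes value at most
$$\frac{j_pX_p}{j_{p+1}}\le X_p+9\gamma m\,\frac{j_p-j_{p+1}}{j_p}\le X_p+9\gamma m\,\big(H_{j_p}-H_{j_{p+1}}\big).$$
The last terms telescope. By (23), the stages $p<N$ leave value at least $H_Dm_1$, where
$$m_1=(1-9\gamma)m-(2+C\gamma)\zeta L/H_D.$$
For small $c_0$, assumption (5) gives
$$m_1-\gamma m\ge(2+\epsilon/2)hL+m_0/4.\tag{24}$$
In particular $m_1>0$, so these stages are completed.

If $j_N=1$, step 3 begins with at least $m_1$ unused rows. Otherwise the algorithm continues until it reaches frame $1$. Each further stage starts in some frame $j\ge2$, and leaves at least
$$m(j-1)-3\gamma mj\ge(1-6\gamma)m\ge m_1$$
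rows. In both cases, step 3 is reached with $m'\ge m_1-\gamma m$.

*The final weights.* At that point $s_p=R^2$ and $j_p=1$. At most $h\le k$ entries of $\operatorname{supp}v^1$ lie outside $I^1(1/R)$, and each has cost at most $L$. By (18), (24) and (11),
$$\Gamma(\operatorname{supp}v^1,c)\le2hL+Ck/\gamma\le(1-10\gamma)m',$$
and $m'\ge k/\gamma^2$. Lemma 5 applies, and the total failure probability of the run is at most $1/(nT)$. $\square$

### 3.6. Proof of Theorem 3

Split $kDQ$ of the entries into $D$ groups, each made of $k$ sections of size $Q$. At time $t$, flip one uniformly random entry in every section of group $t\bmod D$. The resulting sequence lies in $\mathcal X(k,D)$. Let $J_t$ denote the choices at time $t$. These variables are independent, and each has entropy $k\log Q$.

Write $\mathsf I$ for mutual information and $\mathsf h$ for differential entropy. We condition throughout on the matrices and on the decoder's randomness. Since $x_t$ and $J_{<t}$ determine $J_t$, Fano's inequality gives, for $t\le T$,
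$$F\le\mathsf I(J_t;\,y_{<t+D'}\mid J_{<t})=\sum_{l=t}^{t+D'-1}\mathsf I(J_t;\,y_l\mid y_{<l},J_{<t}).$$
Sum over $t$, group the terms by $l$, and apply the chain rule. Omitting nonpositive indices,
$$TF\le\sum_{l<T+D'}\mathsf I\big(J_{l-D'+1},\dots,J_l;\ y_l\mid y_{<l},J_{\le l-D'}\big)\le\sum_{l<T+D'}\big[\mathsf h(y_l\mid J_{\le l-D'})-\mathsf h(e_l)\big].$$

Given $J_{\le l-D'}$, the covariance of $x_l$ is at most $\mathrm{Id}/Q$, and it is supported on a fixed set of at most $kD'Q$ entries. By admissibility, the covariance of $A_lx_l$ has expected trace at most $kD'$. The Gaussian maximum entropy bound and Jensen's inequality show that each bracket is at most $\frac m2\log(1+kD'/(m\nu^2))$. This proves (7).

For an arbitrary window, use the same flips at times $t\le D$. Undo the flips of time $t$ at time $t+D$, and then keep the sequence at zero. Fewer than $2D$ frames carry information. By the same covariance bound, each carries at most $\frac m2\log(1+kD/(m\nu^2))$. Fano's inequality requires a total of at least $(1-P_e)kD\log Q-\log2\ge DF$. $\square$

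## 4. CONCLUSIONS

For sequences whose changes last, the measurements of later frames can replace the support oracle in reference-based compressed sensing. Under the assumptions of Theorem 1, a window of $D$ frames divides the cost of locating lasting changes by $H_D$. For binary sequences in the regime of Corollary 4, ordinary Gaussian matrices and a polynomial-time decoder attain the optimal leading constant.

Several questions remain. We have not shown that the factor $1+2\log R$ is necessary, nor that $H_D$ is optimal for efficient decoders when $D$ is fixed. The constants are not optimized, and the proof does not cover Fourier measurements.

## 5. REFERENCES

[1] J. F. C. Mota, L. Weizman, N. Deligiannis, Y. C. Eldar, and M. R. D. Rodrigues, "Reference-based compressed sensing: A sample complexity approach," in *ICASSP*, 2016.

[2] J. F. C. Mota, N. Deligiannis, and M. R. D. Rodrigues, "Compressed sensing with prior information: Strategies, geometry, and bounds," *IEEE Trans. Info. Theory*, vol. 63, 2017.

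[3] J. F. C. Mota, N. Deligiannis, A. C. Sankaranarayanan, V. Cevher, and M. R. D. Rodrigues, "Adaptive-rate sparse signal reconstruction with application in compressive background subtraction," arXiv:1503.03231, 2015.

[4] N. Vaswani and J. Zhan, "Recursive recovery of sparse signal sequences from compressive measurements: A review," arXiv:1602.04518, 2016.

[5] D. Ba, B. Babadi, P. Purdon, and E. Brown, "Exact and stable recovery of sequences of signals with sparse increments via differential $\ell_1$-minimization," in *NIPS*, 2012.

[6] J. Ziniel and P. Schniter, "Dynamic compressive sensing of time-varying signals via approximate message passing," *IEEE Trans. Sig. Proc.*, vol. 61, 2013.

[7] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," in *COLT*, 2019.

[8] A. Bandeira, A. El Alaoui, S. Hopkins, T. Schramm, A. Wein, and I. Zadik, "The Franz–Parisi criterion and computational trade-offs in high dimensional statistics," in *NeurIPS*, 2022.

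[9] D. Gamarnik and I. Zadik, "High dimensional linear regression using lattice basis reduction," in *NeurIPS*, 2018.

[10] E. Price and D. P. Woodruff, "Applications of the Shannon–Hartley theorem to data streams and sparse recovery," in *ISIT*, 2012.

[11] F. Krzakala, M. Mézard, F. Sausset, Y. Sun, and L. Zdeborová, "Statistical-physics-based reconstruction in compressed sensing," *Phys. Rev. X*, vol. 2, 2012.

[12] D. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Info. Theory*, vol. 59, 2013.

[13] A. Joseph and A. Barron, "Fast sparse superposition codes have near exponential error probability for $R<C$," *IEEE Trans. Info. Theory*, vol. 60, 2014.

[14] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, 1954.

[15] M. Herbster and M. Warmuth, "Tracking the best expert," *Machine Learning*, vol. 32, 1998.

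[16] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, 1988, pp. 84–106.

[17] V. Chandrasekaran, B. Recht, P. Parrilo, and A. Willsky, "The convex geometry of linear inverse problems," *Found. Computational Mathematics*, vol. 12, pp. 805–849, 2012.

[18] M. Díaz, M. Junca, F. Rincón, and M. Velasco, "Compressed sensing of data with a known distribution," *Appl. Comput. Harmon. Anal.*, vol. 45, 2018.
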